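\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Parent Search in Causal Bandits by Replaying Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

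\begin{abstract}
We consider causal bandits with $n$ variables taking $K$ values, where the graph
and the number $p$ of parents of the reward are unknown. Konobeev, Etesami and
Kiyavash bound the regret by that of a learner who knows the parents plus a search
cost. Their cost depends on the graph, lies between linear and quadratic in $n$, and
involves two identifiability margins, $\Delta$ for the reward and $\eps$ for the
other variables. We reduce the search cost in expected regret over $T$ rounds to
order $\Delta^{-2}(K^{p+1}\log_K T\log T+p\log n)$ on every graph, with no assumption
involving $\eps$. Under both original assumptions, with $\eps\ge\Delta$ and large
$n\le T$, we show that the optimal cost is
$\Theta(\Delta^{-2}K^{p+1}\min\{\log n,\log_K T\}\log T)$. These rates require
interventions on many variables. We also improve the earlier bound for a learner
restricted to interventions of the original size.
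\end{abstract}

\section{Introduction}

A multi-armed bandit models a learner who runs experiments one after another and
wants to collect as much reward as the best experiment would. In a causal bandit
\citep{lattimore2016} the experiments are interventions on the variables of a causal
graph. There are exponentially many of them, but without hidden confounders it is
enough to set the parents of the reward \citep{lee2018}.

When the graph is not given, the learner must pay for not knowing these parents.
\citet{konobeev2023} find them with a randomized parent search (\textsc{raps}) and
then run UCB. Their search examines one node at a time and estimates its descendants.
It therefore examines all $n$ nodes of an edgeless graph, and it needs every variable
to have a detectable effect on each of its descendants. They name the resulting
factor $1/\min\{\eps,\Delta\}^2$ as the main limitation of their regret bound.
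We work in the same model and make the following contributions.

\begin{itemize}
\item We give a parent search that records an observation, edits it, and imposes the
result as an intervention (Section~\ref{sec:alg}). Its regret does not depend on the
graph or on $\eps$, and $n$ enters only through an additive term
$p\log(n)/\Delta^2$ (Theorem~\ref{thm:main}(a)).
\item We give a second stopping rule for long horizons (Theorem~\ref{thm:main}(b))
and a lower bound under the assumptions of \citet{konobeev2023}
(Theorem~\ref{thm:lower}). Together the bounds determine the search cost up to a
universal constant in the range stated in Corollary~\ref{cor:tight}. In particular
the factor $1/\Delta^2$ is necessary, and so is a $\log^2T$ term when $n$ is
polynomial in $T$.
\item For interventions on at most $p+m$ nodes, we obtain a bound that improves on
theirs for every $m\ge1$, including the size $p+1$ used by \textsc{raps}
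(Section~\ref{sec:bounded}).
\end{itemize}

\section{Related Work}

The closest work is \citet{konobeev2023}, whose bound is recalled in
\eqref{eq:old}. Their assumptions are adapted from \citet{lu2021}, who use atomic
interventions and a known essential graph, and obtain polylogarithmic dependence on
$n$ for special graphs such as trees of bounded degree. The lower bounds of both
papers concern atomic interventions, so they do not apply to our learners.
\citet{elahi2024} allow latent confounders, at a discovery cost polynomial in $n$.

\citet{malek2023} observed that intervening on all variables makes the graph
irrelevant, and used this for best-arm identification with additive rewards.
\citet{shah2026} make no identifiability assumption. With unrestricted interventions
and known $p$ they obtain regret $\tilde O(\sqrt{K^pT})$. For unknown $p$ they show
that the worst-case regrets at $p_1<p_2$ have product $\Omega(K^{p_2}T)$. Some
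assumption is thus needed for the guarantees we seek.

Several of our tools are borrowed. The mean of an edited observation is the partial
dependence function of \citet{friedman2001}, and Assumption~\ref{as:direct} is
analogous to the staircase property of \citet{abbe2021}. Hashing variables into
blocks is standard for juntas \citep{fischer2004,bshouty2018}. Our scoring of blocks
follows noisy group testing \citep{chan2011}, and importance weighting across
interventions goes back to \citet{lattimore2016}. Our ancestor test combines random
isolation \citep{valiant1986} with a random-walk rule for discarding coins
\citep{chandrasekaran2014}. Section~\ref{sec:bounded} uses doubling search
\citep{bentley1976}.

\section{Preliminaries}

The variables form a set $\cV$ of size $n\ge2$ and take values in $[K]$, $K\ge2$.
Their joint law $\nu$ factorizes over a directed acyclic graph, and interventions act
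by the truncated factorization. We write $\cA(\cdot)$ and $\cD(\cdot)$ for the
ancestors and descendants in $\cV$ of a node or set, including the node or set itself,
and $\bar\cD(X)=\cD(X)\setminus\{X\}$. The reward $R\in[0,1]$ is an additional
childless node with parent set $\cP\subseteq\cV$, and $p=|\cP|\ge1$. Thus
$f(v)=\E[R\mid do(\cV=v)]$ depends only on $v_\cP$.

Call $Z\subseteq\cP$ \emph{terminal} if $\cD(Z)\cap\cP=Z$. These are the final
segments of the topological orders of $\cP$. For terminal $Z$ put
$\cA_Z=\cA(\cP\setminus Z)$. This set is disjoint from $\cD(Z)$, since otherwise a
member of $\cP\setminus Z$ would descend from $Z$. Logarithms are natural unless a
base is shown, and $\preceq$ hides a universal constant.

\subsection{Problem Setting}

In round $t$ the learner chooses an intervention $a_t$ on any subset of $\cV$,
possibly empty, and observes all variables and the reward. It knows neither the graph
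nor $\cP$ nor $p$. Let $\mu(a)$ be the mean reward of $a$. Each $\mu(a)$ is an average
of values of $f$, so the best mean is $\mu^*=\max_vf(v)$. Define
\[
\Reg=\sum_{t=1}^T\bigl(\mu^*-\mu(a_t)\bigr),\qquad
U_T=\sum_{x\in[K]^p:\ \Delta_x>0}\Bigl(\Delta_x+\frac{\log T}{\Delta_x}\Bigr),
\]
where $\Delta_x=\mu^*-\mu(do(\cP=x))$.

\paragraph{Remark.}
On the arms $do(\cP=x)$, UCB1 has expected regret at most
$\sum_{\Delta_x>0}\bigl(8\log(T)/\Delta_x+(1+\pi^2/3)\Delta_x\bigr)\preceq U_T$
\citep[Theorem~1]{auer2002}. Our subject is the term that has to be added to $U_T$
when $\cP$ is unknown.

\section{Regret Analysis}

\citet{konobeev2023} make two assumptions, with known margins $\eps,\Delta\in(0,1)$.

\begin{assumption}[Ancestral effects]\label{as:anc}
For every terminal $Z$ and distinct $X,Y\notin\cD(Z)$ with $X\in\cA(Y)$, there are
$x,y,z$ with $|\prob\{Y=y\mid do(Z=z,X=x)\}-\prob\{Y=y\mid do(Z=z)\}|>\eps$.
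\end{assumption}

\begin{assumption}[Reward effects]\label{as:rew}
For every terminal $Z$ and $X\in\cA_Z$, there are $x,z$ with
$|\mu(do(Z=z,X=x))-\mu(do(Z=z))|>\Delta$.
\end{assumption}

Let $\bar N$ be the expected total number of nodes that \textsc{raps} examines when
its tests make no error. Their main theorem bounds the regret, conditionally on an
event of probability at least $1-\delta$, by a constant times
\begin{equation}\label{eq:old}
\max\Bigl\{\frac1{\Delta^2},\frac1{\eps^2}\Bigr\}K^{p+1}\,\bar N\,
\log\frac{nK^n}{\delta}+U_T .
\end{equation}

Our first bound needs less. Let $v[S\gets s]$ be $v$ with the coordinates in $S$
overwritten by $s$. If $s$ is a single value, every coordinate in $S$ receives it, and
we read $do(S=s)$ in the same way. Put $g(S\gets s)=\E_{v\sim\nu}f(v[S\gets s])$.

\begin{assumption}[Direct effects]\label{as:direct}
For every $Q\subsetneq\cP$ there are $X\in\cP\setminus Q$, $Z\subseteq Q$ and values
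$x,z$ with $|g(Z\gets z,X\gets x)-g(Z\gets z)|>\Delta$.
\end{assumption}

This condition concerns only the parents of the reward. It is implied by
Assumption~\ref{as:rew} alone (Lemma~\ref{lem:weaker}). We prove the following main
theorem in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:main}
Let $T\ge2$, $\delta\in(0,1/2]$ and $\kappa=\lceil\log_KT\rceil$. In each case below
there is an event $E$ with $\prob(E)\ge1-\delta$ and $\E[\Reg\mid E]\preceq\tau+U_T$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:direct}, for the learner of
Section~\ref{sec:short},
\[
\tau=\frac{K^{p+1}\kappa}{\Delta^2}\log\frac{K^p\kappa}{\delta}
+\frac{p\log n}{\Delta^2}.
\]
\item[(b)] Under Assumptions~\ref{as:anc} and~\ref{as:rew}, for the learner of
Section~\ref{sec:long},
\[
\tau=\frac{K^{p+1}\log n}{\Delta^2}\log\frac{K^p}{\delta}
+\frac{pK}{\eps^2}\log\frac{nK}{\delta}.
\]
\end{enumerate}
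\end{theorem}

With $\delta=1/T$ the same bounds hold for $\E[\Reg]$. As a function of $n$, the first
term of \eqref{eq:old} has order $n\bar N$. The factor $n$ comes from a union bound,
but $\bar N$ is the actual work of \textsc{raps} and can be linear in $n$. Both of our
bounds are logarithmic in $n$ on every graph. Part (a) has no $\eps$, and in part (b)
the factor $K^{p+1}\bar N$ in front of $\eps^{-2}$ has become $pK$.

The next two results, proved in Appendix~\ref{app:lower}, show that the leading terms
cannot be improved, even under both original assumptions and with the model on $\cV$
revealed to the learner.

\begin{theorem}\label{thm:lower}
Let $\Delta\le1/16$, $\eps<1$ and $p\ge1$. Let $d\ge2$ be an integer with
$K^{d/2}\ge Kd/\Delta^2$ and $n\ge2^{d+1}+p$. There is a finite family of instances
satisfying Assumptions~\ref{as:anc} and~\ref{as:rew}, with a common causal model on
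$\cV$, at most $p+d+1$ reward parents, and all nonzero gaps at least $1/4$, that has
the following property. If $\delta\le1/16$ and a learner has
$\prob\{\Reg\ge T/8\}\le\delta$ throughout the family, then on a member with exactly
$p$ reward parents, with probability at least $1/2$,
\[
\Reg\succeq\min\Bigl\{T,\ \frac{K^{p+1}d}{\Delta^2}\log\frac1\delta\Bigr\}.
\]
\end{theorem}

Call a learner \emph{consistent at horizon $T$} if $\E[\Reg]\le K^{|\cP|}T^{2/3}$ on
every instance that satisfies Assumptions~\ref{as:anc} and~\ref{as:rew} and has all
nonzero gaps at least $1/4$. This excludes learners tuned to one value of $p$.

\begin{corollary}\label{cor:tight}
There is a universal constant $C$ with the following property. Suppose that
$\Delta\le1/16$, $\Delta\le\eps<1$, $T\ge(K^p/\Delta)^C$ and
$\max\{2p,\Delta^{-C}\}\le n\le T$, and put
\[
\Lambda=\frac{K^{p+1}}{\Delta^2}\min\{\log n,\log_KT\}\log T .
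\]
Among instances with $p$ reward parents that satisfy Assumptions~\ref{as:anc}
and~\ref{as:rew}, some consistent learner that does not know $p$ has
$\E[\Reg]\preceq\Lambda+U_T$ on all of them. Every consistent learner has
$\E[\Reg]\succeq\Lambda+U_T$ on at least one.
\end{corollary}

\section{Replay Parent Search Algorithm}\label{sec:alg}

We begin with an example. Suppose that $W\to Y\to R$ and that $Y$ copies $W$.
Intervening on $W$ moves the reward exactly as intervening on $Y$ does. Now observe a
sample $v$ and then play $do(\cV=v[W\gets x])$. The node $Y$ keeps its recorded value,
so the mean reward does not move, whereas editing $Y$ still moves it.

We call this two-round experiment a \emph{replay}. A replay of the edit $S\gets s$ has
mean reward $g(S\gets s)$, which is affected only by the parents in $S$.

\subsection{Finding One More Parent}

Let $Q$ be a set of $j$ known parents. A \emph{context} is a triple $c=(Z,z,x)$ with
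$Z\subseteq Q$, $z\in[K]^Z$ and $x\in[K]$. There are $\Gamma=K(K+1)^j$ contexts. The
effect of $S\subseteq\cV\setminus Q$ in context $c$ is
\[
e_c(S)=g(Z\gets z,S\gets x)-g(Z\gets z).
\]
Clearly $e_c(S)=e_c(S\cap\cP)$ and $e_c(\emptyset)=0$. Algorithm~\ref{alg:find} takes
a guess $k$ for the number of missing parents and looks for a node with a large effect.

\begin{algorithm}[ht]
\caption{\textsc{Find}$(Q,k,\eta)$, where $j=|Q|$}\label{alg:find}
\begin{algorithmic}[1]
\State $b\gets\lceil k^2/\eta\rceil$, \ $M\gets\lceil192k\log(4b\Gamma/\eta)\rceil$, \
$B\gets\lceil128K^{j+1}/\Delta^2\rceil$, \
$B'\gets\lceil512\Delta^{-2}\log(8n/\eta)\rceil$
\State Place each node of $\cV\setminus Q$ independently in a uniformly random one of
$b$ blocks
\For{$M$ independent repetitions}
\State Select each block independently with probability $1/(8k)$; let $S$ be their union
\For{$t=1,\dots,B$}
\State Observe $v^t$ by playing $do()$; draw $q^t\in[K]^Q$ and $x^t\in[K]$ uniformly
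\State $D^t\gets$ reward of $do(\cV=v^t[Q\gets q^t,S\gets x^t])$ minus reward of
$do(\cV=v^t[Q\gets q^t])$
\EndFor
\For{each context $c=(Z,z,x)$}
\State $\hat e_c\gets\frac{K^{j+1}}{B}\sum_tD^t\,
\I\{x^t=x,\ q^t_Z=z,\ q^t_{Q\setminus Z}=v^t_{Q\setminus Z}\}$\label{line:est}
\State If $|\hat e_c|>\Delta/2$, give one vote to $(\cB,c)$ for every selected block $\cB$
\EndFor
\EndFor
\State Pick a pair $(\cB,(Z,z,x))$ with at least $M/(16k)$ votes; if there is none,
\Return $\varnothing$
\For{$t=1,\dots,B'$}
\State Draw independent uniform signs $(\xi^t_Y)_{Y\in\cB}$
\State $R^t\gets$ reward of a replay of $Z\gets z,\ \{Y\in\cB:\xi^t_Y=1\}\gets x$
\EndFor
\State \Return any $Y\in\cB$ with $|\frac2{B'}\sum_t\xi_Y^tR^t|>\Delta/8$, or
$\varnothing$ if there is none
\end{algorithmic}
\end{algorithm}

Since we do not learn the order of the parents, we do not know which $Z\subseteq Q$ to
use. Line~\ref{line:est} handles this at no extra cost. Each sample serves $2^j$
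contexts, so $B$ scales with $K^{j+1}$ and not with $\Gamma$.

\section{Analysis of Replay Parent Search}

\subsection{Number of Interventions}

The following guarantee is proved in Appendix~\ref{app:find}.

\begin{lemma}\label{lem:find}
Suppose that Assumption~\ref{as:direct} holds, $Q\subseteq\cP$, $j=|Q|$ and
$\eta\le1/2$. With probability at least $1-\eta$, the output of
\textsc{Find}$(Q,k,\eta)$ is $\varnothing$ or a member of $\cP\setminus Q$, and it is
not $\varnothing$ if $1\le|\cP\setminus Q|\le k$. The number of rounds is always
\[
\preceq\frac1{\Delta^2}\Bigl(K^{j+1}k\log\frac{K^{j+1}k}{\eta}+\log\frac n\eta\Bigr).
\]
\end{lemma}

It remains to decide when all parents have been found. We do so differently in two
regimes. Throughout, $\eta_j=2^{-j-3}\delta$.

\subsection{Short-Horizon Regime}\label{sec:short}

If $p>\kappa$ there are more parent assignments than rounds, and the claimed regret
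bound is trivial. We may therefore use $\kappa$ as a bound on $p$. The learner of
Theorem~\ref{thm:main}(a) starts from $Q=\emptyset$ and keeps adding the output of
\textsc{Find}$(Q,\kappa,\eta_{|Q|})$ to $Q$. When the output is $\varnothing$, it runs
UCB1 on the assignments to $Q$.

\subsection{Long-Horizon Regime}\label{sec:long}

When $\log_KT$ exceeds $\log n$, it is cheaper to check $Q=\cP$ with ordinary
interventions. We use two subroutines, described and analyzed in
Appendix~\ref{app:test}. The first is the descendant test of \citet{konobeev2023}.

\begin{lemma}\label{lem:desc}
Under Assumption~\ref{as:anc}, a procedure \textsc{Desc}$(X,\eta)$ returns $\cD(X)$
with probability at least $1-\eta$. It uses $\preceq K\eps^{-2}\log(nK/\eta)$ rounds,
each setting at most one node.
\end{lemma}

\begin{lemma}\label{lem:test}
Suppose that Assumption~\ref{as:rew} holds, $Z$ is terminal,
$\emptyset\ne\cC\subseteq\cV\setminus Z$, $m\ge1$ and $\eta\le1/2$. Put
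$m'=\min\{m,|\cC|\}$ and $\phi=|\cC|/m'+\log_2m'$. A procedure
\textsc{Test}$_m(\cC,Z,\eta)$ decides whether $\cC\cap\cA_Z\neq\emptyset$ with error
probability at most $\eta$. It uses $\preceq K^{|Z|+1}\phi\,\Delta^{-2}\log(1/\eta)$
rounds, each setting at most $|Z|+m$ nodes.
\end{lemma}

For empty $\cC$ the test answers no. Given $Q\subseteq\cP$ with known descendant sets,
list $Q$ as $Y_1,\dots,Y_j$ with descendants before ancestors. Put
\[
Z_i=\{Y_1,\dots,Y_i\},\qquad
\cC_i=\bar\cD(Y_{i+1})\setminus Z_i\quad(0\le i<j),\qquad \cC_j=\cV\setminus Q .
\]
To \emph{verify} $Q$, run \textsc{Test}$_n(\cC_i,Z_i,\eta_j/(j+1))$ for
$i=0,\dots,j$. Reject at the first yes, and accept if there is none.

The learner of Theorem~\ref{thm:main}(b) starts from $Q=\emptyset$ and repeats the
following steps. It verifies $Q$, and on acceptance it switches to UCB1 on the
assignments to $Q$. On rejection it calls \textsc{Find}$(Q,k,\eta_{|Q|}/(2k))$ for
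$k=1,2,4,\dots$ until a node $Y$ is returned. It then adds $Y$ to $Q$ and calls
\textsc{Desc}$(Y,\delta/(4n))$.

\section{Generalization to Bounded Interventions}\label{sec:bounded}

The model allows interventions of any size, but \textsc{raps} sets at most $p+1$
nodes. Large interventions are unavoidable for the rates above. To see this, take an
edgeless graph whose variables equal $1$ unless set, and let $R=\I\{P=x\}$ for a
uniformly random node $P$ and value $x\ne1$. An intervention on $m$ nodes tries at
most $m$ of these $n(K-1)$ pairs, so the expected regret is
$\succeq\min\{T,nK/m\}$ when $m\le n/4$.

Even with a size limit, \eqref{eq:old} can be improved. The proof of the next theorem
is in Appendix~\ref{app:bounded}.

\begin{theorem}\label{thm:bounded}
Under Assumptions~\ref{as:anc} and~\ref{as:rew}, for every $m\ge1$ and $\delta\le1/2$
there are a learner and an event $E$ with $\prob(E)\ge1-\delta$, on which the learner
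sets at most $p+m$ nodes per round, such that
\[
\E[\Reg\mid E]\preceq
\frac{K^{p+1}}{\Delta^2}\min\Bigl\{\bar N,\frac{\bar N}m+\log^3n\Bigr\}\log\frac n\delta
+\frac{K\bar N}{\eps^2}\log\frac{nK}\delta+U_T .
\]
\end{theorem}

Up to a constant this never exceeds \eqref{eq:old}. Already for $m=1$, it removes
$K^n$ from the logarithm and a factor $K^p$ from the term in $\eps$.

\section{Conclusion}

Replaying edited observations finds the parents of the reward at a cost that does not
depend on the graph. Of the two margins in the bound of \citet{konobeev2023}, $\eps$
can be removed and $\Delta$ cannot. In the range of Corollary~\ref{cor:tight} the
search cost is now known up to a universal constant. We do not claim that the
$\eps$-dependent terms of Theorems~\ref{thm:main}(b) and~\ref{thm:bounded} are
optimal, nor that $\bar N$ is the right graph parameter for bounded interventions.

\appendix

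\section{Number of Interventions}\label{app:find}

\begin{lemma}\label{lem:weaker}
Assumption~\ref{as:rew} implies Assumption~\ref{as:direct} with the same $\Delta$.
\end{lemma}
\begin{proof}
If $Z'$ is terminal, no member of $\cP\setminus Z'$ descends from $Z'$. Hence
$do(Z'=z')$ leaves the joint law of $\cP\setminus Z'$ unchanged, and
$\mu(do(Z'=z'))=g(Z'\gets z')$. Given $Q\subsetneq\cP$, order $\cP$ topologically. Let
$X$ be the last element outside $Q$, and let $Z\subseteq Q$ consist of the elements
after $X$. Both $Z$ and $Z\cup\{X\}$ are terminal, and $X\in\cA_Z$. So
Assumption~\ref{as:rew} for $Z$ and $X$ is the required inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
The algorithm uses at most $3MB+2B'$ rounds. This gives the stated cost because
$\log\Gamma\le2\log K^{j+1}$.

\emph{The final step.} Condition on the chosen pair $(\cB,c)$ and put
$a_Y=2\E[\xi^t_YR^t]$. If $Y\notin\cP$, then $R^t$ is independent of $\xi^t_Y$, so
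$a_Y=0$. If $\cB\cap\cP=\{X\}$, then $a_X=e_c(\cB)$. By Hoeffding's inequality, all the
estimates $\frac2{B'}\sum_t\xi^t_YR^t$ are within $\Delta/8$ of $a_Y$, except with
probability $2n\exp(-B'\Delta^2/512)\le\eta/4$. On this event no non-parent is
returned, whatever $k$ is. On the same event a parent is returned if
\begin{equation}\label{eq:goodblock}
|\cB\cap\cP|=1\quad\text{and}\quad|e_c(\cB)|>\Delta/4 .
\end{equation}
Now assume $1\le|\cP\setminus Q|\le k$. It suffices to show that a pair satisfying
\eqref{eq:goodblock} is chosen with probability at least $1-3\eta/4$.

\emph{The blocks.} Two missing parents share a block with probability at most
$k^2/(2b)\le\eta/2$. Fix a partition in which no two do. By
Assumption~\ref{as:direct}, some pair has $|e_c(\cB)|>\Delta$.

\emph{The estimates.} Fix $S$ and $c=(Z,z,x)$. Given any $v^t$, the event in
line~\ref{line:est} has probability exactly $K^{-j-1}$. On that event $x^t=x$ and
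$v^t[Q\gets q^t]=v^t[Z\gets z]$. Therefore $\E\hat e_c=e_c(S)$. Since $|D^t|\le1$, the
variance of $\hat e_c$ is at most $K^{j+1}/B\le\Delta^2/128$. Chebyshev's inequality
gives $\prob\{|\hat e_c-e_c(S)|\ge\Delta/4\}\le1/8$.

\emph{The votes.} Let $\theta=1/(8k)$. Given that $\cB$ is selected, with probability
at least $1-k\theta=7/8$ no other selected block contains a parent, and then
$e_c(S)=e_c(\cB)$. So in each repetition $(\cB,c)$ receives a vote with probability
\[
\text{at least }(7/8)^2\theta\ge3\theta/4\ \text{ if }|e_c(\cB)|>\Delta,\qquad
\text{at most }\theta/4\ \text{ if }|e_c(\cB)|\le\Delta/4 .
\]
The repetitions are independent. By the multiplicative Chernoff bounds, a pair of
either kind falls on the wrong side of the threshold $\theta M/2$ with probability at
most $e^{-\theta M/24}\le\eta/(4b\Gamma)$. There are $b\Gamma$ pairs. Thus, except
with probability $\eta/4$, some pair reaches the threshold and every such pair has
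$|e_c(\cB)|>\Delta/4$. Its block contains a parent, and hence exactly one.
\end{proof}

\section{Determining Descendants and Ancestors}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Play $do()$ and each $do(X=x)$ for $\lceil8\eps^{-2}\log(4nK^2/\eta)\rceil$ rounds.
There are at most $2nK^2$ empirical marginal probabilities. By Hoeffding's inequality,
all are within $\eps/4$ of their means with probability at least $1-\eta$. Return $X$
together with every node for which some empirical probability moves by more than
$\eps/2$. The marginals of non-descendants do not move, and
Assumption~\ref{as:anc} with $Z=\emptyset$ covers the descendants.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{The procedure.} Let $I=\lfloor\log_2m'\rfloor$. A \emph{run} begins with the
following random choices. With probability $1/2$ take $i=I$, and otherwise take $i$
uniform in $\{0,\dots,I\}$. Let $S$ be the set formed by $2^i$ independent uniform
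draws from $\cC$. Draw $z\in[K]^Z$, $x\in[K]$ and a sign $\sigma$ uniformly. With these
fixed, the run takes independent two-round samples
\[
D=\sigma\cdot\bigl(\text{reward of }do(Z=z,S=x)-\text{reward of }do(Z=z)\bigr),
\]
and it ends once its sum of $D-\Delta/2$ drops below $-1/\Delta$.

Put $\rho=1/(8e\phi K^{|Z|+1})$, $M=\lceil2\log(1/\eta)/\rho\rceil$ and
$B=\lceil16M/\Delta^2\rceil$. Perform $M$ runs in sequence. Answer no if they all end
within $B$ samples in total. Otherwise stop after $B$ samples and answer yes. The
procedure takes at most $2B$ rounds and $|S|\le m$, as claimed.

The law of $\cP\setminus Z$ depends only on the mechanisms and assignments in $\cA_Z$.
Hence
\begin{equation}\label{eq:restrict}
\mu(do(Z=z,S=x))=\mu(do(Z=z,S\cap\cA_Z=x)).
\end{equation}

\emph{Case $\cC\cap\cA_Z=\emptyset$.} By \eqref{eq:restrict} every sample has
conditional mean zero. The sum of $D-\Delta/2$ within a run is never below
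$-1/\Delta-3/2\ge-3/\Delta$. So if the answer is yes, the $B$ samples add up to at
least $B\Delta/2-3M/\Delta\ge B\Delta/4$. By Azuma's inequality this has probability
at most $e^{-B\Delta^2/32}\le e^{-M/2}\le\eta$.

\emph{Case $\cC\cap\cA_Z\ne\emptyset$.} Let $\alpha=|\cC\cap\cA_Z|/|\cC|$. Whenever
$2^i\alpha\le1$, exactly one of $2^i$ draws lies in $\cA_Z$ with probability
$2^i\alpha(1-\alpha)^{2^i-1}\ge2^i\alpha/e$. If $2^I\alpha\le1$, the choice $i=I$
gives $\prob\{|S\cap\cA_Z|=1\}\ge m'/(4e|\cC|)$. Otherwise some $i\le I$ has
$1/2<2^i\alpha\le1$, which gives the bound $1/(4e(I+1))$. Both bounds are at least
$1/(4e\phi)$. By \eqref{eq:restrict} and Assumption~\ref{as:rew}, the samples of a run
therefore have mean $\beta>\Delta$ with probability at least $\rho$.

In such a run, $\exp\bigl(\Delta\sum(\beta-D-\Delta/2)\bigr)$ is a nonnegative
supermartingale by Hoeffding's lemma. It starts at $1$, and it exceeds $e$ if the run
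ends, because $\beta-D-\Delta/2\ge\Delta/2-D$. By the maximal inequality, the run ends
with probability at most $1/e$, even with no limit on samples. Thus all $M$ runs end
with probability at most $(1-\rho/2)^M\le\eta$.
\end{proof}

\section{Regret Bounds}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Imagine that the search is allowed to continue past round $T$. Except in the trivial
case below, let $E$ be the event that every subroutine call meets its guarantee. Calls
use fresh samples, so we can bound $\prob(E^c)$ by summing over the first call that
fails. We show that on $E$ the search returns $\cP$ in $\preceq\tau$ rounds. This
suffices, since each round costs at most $1$, and UCB1 then uses fresh samples and
adds expected regret $\preceq U_T$.

\emph{(a)} If $p>\kappa$, then $\Reg\le T<K^p\le\tau$ surely. Otherwise
$|\cP\setminus Q|\le\kappa$ at every call. By Lemma~\ref{lem:find}, with probability
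at least $1-\sum_j\eta_j\ge1-\delta$, the calls with $j=0,\dots,p-1$ return new parents
and the call with $j=p$ returns $\varnothing$. Let $L=\log(K^p\kappa/\delta)$. As
$\log(1/\eta_j)\preceq L$, the number of rounds is
\[
\preceq\frac1{\Delta^2}\sum_{j=0}^p\bigl(K^{j+1}\kappa L+\log n+L\bigr)
\preceq\frac{K^{p+1}\kappa L+p\log n}{\Delta^2}.
\]

\emph{(b)} We first check verification, assuming correct answers. Suppose that $Z_i$ is
terminal and $i<j$. Then $Z_{i+1}$ is terminal if and only if $\bar\cD(Y_{i+1})$
avoids $\cP\setminus Z_i$. Since $\bar\cD(Y_{i+1})$ is closed under taking
descendants, this is equivalent to $\cC_i\cap\cA_{Z_i}=\emptyset$. Starting from
$Z_0=\emptyset$, induction shows that every test that is run has a terminal $Z_i$, as
Lemma~\ref{lem:test} requires. If the last test is reached, it answers no exactly when
$\cA_Q=\emptyset$, that is, when $Q=\cP$. If $Q=\cP$, every $Z_i$ is terminal, so the
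last test is reached. Hence $Q$ is accepted if and only if $Q=\cP$.

While $|Q|=j$, the tests fail with total probability at most $\eta_j$, and so do the
calls to \textsc{Find}, to which Lemma~\ref{lem:find} applies by
Lemma~\ref{lem:weaker}. The calls to \textsc{Desc} contribute at most $\delta/4$. So
$\prob(E^c)\le2\sum_j\eta_j+\delta/4\le\delta$.

Now let $L=\log(K^p/\delta)$ and work on $E$. Each test has $\phi\le1+\log_2n$, so all
verifications together take
\[
\preceq\frac{L\log n}{\Delta^2}\sum_{j=0}^p\sum_{i=0}^jK^{i+1}
\preceq\frac{K^{p+1}L\log n}{\Delta^2}
\]
rounds. For $j<p$ the doubling stops at some $k<2(p-j)$. So the calls to \textsc{Find}
take
\[
\preceq\frac1{\Delta^2}\sum_{j<p}\bigl(K^{j+1}(p-j)L+p(\log n+L)\bigr)
\preceq\frac{K^p(L+\log n)}{\Delta^2}
\]
rounds, where we used $\sum_{s\ge1}sK^{1-s}\le4$ and $p^2\preceq K^p$. The $p$ calls to
\textsc{Desc} give the second term of $\tau$.
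\end{proof}

\section{Generalization to Bounded Interventions}\label{app:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We recall error-free \textsc{raps}. Given the terminal set $Z$ found so far, a
\emph{search} starts from $\cC=\cV\setminus\cD(Z)$ and repeatedly draws $X$ uniformly
from $\cC$. If $X\in\cA_Z$, the draw is a \emph{hit} and $\cC$ becomes
$\cC\cap\bar\cD(X)$. Otherwise it is a \emph{miss} and $\cC$ becomes
$\cC\setminus\cD(X)$. When $\cC$ is empty the last hit joins $Z$, and if there was no
hit the algorithm returns $Z$. The expected total number of draws is $\bar N$.

A miss never removes a member of $\cA_Z$, and each hit descends from the previous one.
So the last hit has no proper descendant in $\cA_Z$. It is therefore a parent, and $Z$
stays terminal. A search has no hit only if $Z=\cP$. Thus there is one search for each
$|Z|=0,\dots,p$.

A hit is uniform on $\cC\cap\cA_Z$, and it removes itself and all earlier members of
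this set in a fixed topological order. If the set has size $a$, its next size is thus
stochastically at most uniform on $\{0,\dots,a-1\}$. By induction on $a$, the expected
number of hits in a search is at most $\sum_{i\le n}1/i\le1+\log n$.

We simulate a search in \emph{segments}, each ending at a hit or at the end of the
search. From the current $\cC$, generate tentative draws as if all were misses, calling
\textsc{Desc} on each. Generate them in consecutive batches of sizes $1,2,4,\dots$,
stopping if the candidates run out, and apply \textsc{Test}$_m$ to each batch. At the
first yes, locate the first hit of that batch by bisection, always testing the earlier
half. Discard the draws after this hit, update $\cC$ as \textsc{raps} does, and start a
new segment with fresh randomness. With correct answers, the retained draws have the
same law as those of \textsc{raps}.

A segment with $r$ retained draws calls \textsc{Desc} at most $2r$ times. It calls
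\textsc{Test}$_m$ at most $1+2\log_2r\le2r$ times, on sets of total size at most $4r$.
A set of size $s$ has $\phi\le\min\{2s,\ s/m+1+\log_2n\}$. So the values of $\phi$ in
the segment sum to $\preceq\min\{r,\ r/m+\log^2n\}$. A search has at most one more
segment than hits. Hence its expected sum of $\phi$ is
$\preceq\min\{\bar N,\ \bar N/m+\log^3n\}$.

There are at most $n(n+1)$ retained draws and thus at most $8n^2$ calls. Give each call
confidence $\eta=\delta/(8n^2)$, and let $E$ be the event that all answers are correct.
On $E$ the learner coincides with the error-free simulation that uses the same draws.
Conditioning on $E$ multiplies the expected cost bound by at most $1/\prob(E)\le2$.
Lemmas~\ref{lem:desc} and~\ref{lem:test}, with $\sum_{j\le p}K^{j+1}\le2K^{p+1}$, give
the first two terms. UCB1 gives the third.
\end{proof}

\section{Lower Bound}\label{app:lower}

We hide additional parents in a binary tree, at one of order $d$ possible heights.
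Every ancestor of these parents has a visible effect, as Assumption~\ref{as:rew}
demands. Yet no assignment exposes more than a constant number of heights on average.

\subsection{The Instances}

Rename the values as $0,\dots,K-1$, and call a node \emph{lit} if its value is nonzero.
Take a complete binary tree with leaves at level $0$, top node at level $d$, and edges
directed towards the top. The top node has $p$ children $\cY=\{Y_1,\dots,Y_p\}$, and
all remaining nodes are isolated. A node that is not set equals the maximum of its
graph parents, or $0$ if it has none. Each intervention thus determines the whole
vector $v$. Assumption~\ref{as:anc} holds for every $\eps<1$: if $Y\notin\cD(Z)$
descends from $X$, then adding $X=1$ to $do(Z=z)$ changes $Y$ from $0$ to $1$.

Rewards are Bernoulli. In the \emph{base instance} the reward parents are $\cY$, and
the mean $f_0(v)$ is $1/2$ if $v_\cY=0$ and $1/4$ otherwise. A random
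\emph{alternative} $\omega$ is drawn as follows, with every choice uniform.
\begin{itemize}
\item Choose $k\in\{\lceil d/2\rceil,\dots,d\}$ and a tree node $U$ of level $k$.
\item Independently for $i=0,\dots,k-1$, choose an ancestor $W_i$ of $U$ of level $i$.
Write $W=(W_i)_{i<k}$.
\item Independently choose a nonzero assignment $z^*$ to $\cY$, a nonzero value $x^*$,
and a nonzero assignment $w^*$ to $W$.
\end{itemize}
Say that $W$ is \emph{aligned} in $v$ if its lit members, if any, lie on one directed
path. Put $h(v)=0$ unless $v_U=x^*$ and $W$ is aligned. In that case put $h(v)=1$ if no
member of $W$ is lit, and $h(v)=-1$ otherwise. The alternative has reward parents
$\cY\cup\{U\}\cup W$ and mean
\[
f_\omega(v)=f_0(v)+\I\{v_\cY=z^*\}\Bigl(2\Delta\,h(v)
+\tfrac12\,\I\{v_U=0,\ v_W=w^*\}\Bigr).
\]
We call the last term the \emph{bonus}. The best mean is $3/4$, attained at the bonus,
and all other means lie in $[1/8,1/2]$. So every instance has at most $p+d+1$ parents
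and nonzero gaps at least $1/4$.

\begin{lemma}
The base instance and all alternatives satisfy Assumption~\ref{as:rew}.
\end{lemma}
\begin{proof}
Each $W_i$ is an ancestor of $U$, and $U$ is an ancestor of all of $\cY$. So a terminal
set $Z\ne\cP$ is of one of three kinds, and only the first occurs in the base instance.
Let $X\in\cA_Z$.

\emph{Case I: $Z\subsetneq\cY$.} The mean of $do(Z=0)$ is $1/2$. Adding $X=1$ lights a
member of $\cY\setminus Z$. If it lights some $W_i$ it also lights $U$, so there is no
bonus. The mean drops by at least $1/4-2\Delta>\Delta$.

\emph{Case II: $Z=\cY$.} Here $X\in\cA(U)$. The mean of $do(Z=z^*)$ is $1/4$. Adding
$X=x^*$ gives $v_U=x^*$, and the lit tree nodes form a directed path. So $|h|=1$ and
the mean moves by $2\Delta$.

\emph{Case III: $Z\supseteq\cY\cup\{U\}$.} Here $X$ is an ancestor of some
$W_i\notin Z$. Let $z$ set $\cY$ to $z^*$, $U$ to $x^*$, and $Z\cap W$ to $0$. Then
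$h=1$. Members of $W\setminus Z$ have no ancestor in $Z$, so adding $X=1$ lights
exactly those that descend from $X$. They include $W_i$ and lie on one path. So $h=-1$
and the mean moves by $4\Delta$.
\end{proof}

\subsection{Information in One Round}

The last step of the next proof is a convexity argument in the style of
Bellman-function proofs of the dyadic Carleson embedding theorem.

\begin{lemma}\label{lem:tree}
For every fixed $v$, we have
$\prob_\omega\{U\text{ is lit and }W\text{ is aligned}\}\le54/d$, where the
probability is over the choice of $\omega$.
\end{lemma}
\begin{proof}
For a node $u$ of level $k$ and for $i<k$, let $\lambda_i$ be the fraction of its
$2^{k-i}$ ancestors of level $i$ that are lit. Put $s(u)=\sum_{i<k}\lambda_i$ and
$\ell(u)=\I\{u\text{ is lit}\}$.

Condition on $U=u$ and write $s=s(u)$. No $W_i$ is lit with probability at most
$e^{-s}$. Fix a lit ancestor $w$ of level $i<k$. If $W$ is aligned with lowest lit
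member $w$, then $W_i=w$, and every other $W_j$ is either unlit or the descendant of
$w$ at level $j$. This has probability at most
\[
2^{i-k}\prod_{j<k,\ j\ne i}\bigl(1-\lambda_j+2^{j-k}\bigr)
\le2^{i-k}e^{-(s-\lambda_i)+1}\le2^{i-k}e^{2-s}.
\]
The weights $2^{i-k}$ of the lit ancestors sum to $s$. Hence
\begin{equation}\label{eq:aligned}
\prob\{W\text{ is aligned}\mid U=u\}\le(1+s)e^{2-s}\le9e^{-s/2}.
\end{equation}

Let $\langle\cdot\rangle_k$ denote the average over level $k$. Put
$a_k=\langle e^{-(s+\ell)/2}\rangle_k$ and $b_k=\langle e^{-s/2}\rangle_k$. For
$k\ge1$, $s(u)$ is the average of $s+\ell$ over the two graph parents of $u$, so
convexity gives $b_k\le a_{k-1}$. Also
$b_k-a_k=(1-e^{-1/2})\langle\ell e^{-s/2}\rangle_k$. Therefore
\[
\sum_{k=1}^d\langle\ell e^{-s/2}\rangle_k
\le\frac{\sum_{k=1}^d(a_{k-1}-a_k)}{1-e^{-1/2}}\le3 .
\]
The level of $U$ is uniform over at least $d/2$ values. With \eqref{eq:aligned} this
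gives the bound $9\cdot3\cdot2/d$.
\end{proof}

Let $\kl$ be the Bernoulli relative entropy. From
$\kl(a,b)\le(a-b)^2/(b(1-b))$ we get $\kl(1/4,1/4\pm2\Delta)\le37\Delta^2$. Also
$\kl(1/4,3/4)=\frac12\log3<1$. Fix $v$. By Lemma~\ref{lem:tree} and the independence
of $x^*$, we have $h(v)\ne0$ with probability at most $54/((K-1)d)\le108/(Kd)$. The
event $v_W=w^*$ has probability at most $2K^{-d/2}\le2\Delta^2/(Kd)$. Independently of
both, $v_\cY=z^*$ has probability at most $2K^{-p}\,\I\{v_\cY\ne0\}$. Averaging over
$\omega$,
\begin{equation}\label{eq:kl}
\operatorname*{avg}_\omega\,\kl\bigl(f_0(v),f_\omega(v)\bigr)
\le\gamma\,\I\{v_\cY\ne0\},\qquad\gamma=\frac{8000\,\Delta^2}{K^{p+1}d}.
\end{equation}

\subsection{From Information to Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $P_0$ and $P_\omega$ for the laws of the interaction in the base instance and in
alternative $\omega$. Let $J$ count the rounds with $v_\cY\ne0$. In the base instance
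$\Reg=J/4$, and in every alternative $\Reg\ge(T-J)/4$. Put
\[
t_0=\min\Bigl\{\frac T2,\ \frac{\log(1/\delta)}{5\gamma}\Bigr\},\qquad F=\{J\le t_0\}.
\]
By hypothesis $P_\omega(F)\le\delta$ for all $\omega$. It suffices to prove
$P_0(F)<1/2$.

Stop the interaction when the learner selects an action that would raise the count above
$t_0$, before that reward is seen. This is well defined because actions determine $v$,
and $F$ is determined by the stopped transcript. The instances differ only in their
rewards. So by the chain rule, the relative entropy of the stopped transcript under
$P_0$ with respect to $P_\omega$ is the $P_0$-expectation of
$\sum_t\kl(f_0(v^t),f_\omega(v^t))$, summed over the observed rounds. By
\eqref{eq:kl} its average over $\omega$ is at most
$\gamma t_0\le\frac15\log(1/\delta)$.

If $P_0(F)\ge1/2$, data processing bounds each of these relative entropies from below by
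\[
\kl\bigl(P_0(F),P_\omega(F)\bigr)\ge\tfrac12\log(1/\delta)-\log2
\ge\tfrac14\log(1/\delta),
\]
where we used $\delta\le1/16$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound take $\delta=1/T$. Use the learner of Theorem~\ref{thm:main}(a) if
$\log_KT\le\log n$, and that of Theorem~\ref{thm:main}(b) otherwise. Since $n\le T$,
$K^p\le T$ and $\eps\ge\Delta$, its value of $\tau$ is $\preceq\Lambda$.

To check consistency, consider an instance with $p'$ parents and nonzero gaps at least
$1/4$. If $K^{p'}>T$ there is nothing to prove. Otherwise the same calculation bounds
the expected regret by a constant times $K^{p'+1}\Delta^{-2}\log^2T$. This is at most
$K^{p'}T^{2/3}$ for large $C$, because $K\Delta^{-2}\le T^{2/C}$ and $T\ge32^C$.

For the lower bound put $d=\lfloor\min\{\log_2n-2,\ \frac1{12}\log_KT\}\rfloor$. Then
$n\ge2^{d+1}+p$. For large $C$ we have $d\succeq\min\{\log n,\log_KT\}$ and
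$d\ge24+8\log_K(1/\Delta)$. The latter gives $K^{d/4}\ge Kd$ and
$K^{d/4}\ge\Delta^{-2}$, so Theorem~\ref{thm:lower} applies.

On its family a consistent learner has expected regret at most
$K^{p+d+1}T^{2/3}\le T^{5/6}$. By Markov's inequality, the hypothesis of the theorem
holds with $\delta=8T^{-1/6}$. For large $C$ we have $\delta\le1/16$,
$\log(1/\delta)\succeq\log T$ and $\Lambda\le T$. Hence $\E[\Reg]\succeq\Lambda$ on the
base instance, where also $U_T\preceq K^p\log T\preceq\Lambda$.
\end{proof}

\end{document}
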